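\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=28truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BE}{\mathcal{B}^{\mathrm{Eq}}}
\newcommand{\BC}{\mathcal{B}_{\mathrm{c}}}
\newcommand{\BCE}{\mathcal{B}_{\mathrm{c}}^{\mathrm{Eq}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\title{Weak independence of irrelevant alternatives\\ without efficiency or anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakamura (2025a) characterized generalized Nash solutions to possibly non-convex bargaining problems by five axioms: intermediate Pareto, anonymity, scale invariance, continuity, and weak independence of irrelevant alternatives (weak IIA).
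We determine all solutions that satisfy the last three.
Each is described by a closed cone of admissible normalized outcomes: it either maximizes a generalized Nash product over the feasible admissible outcomes or selects all of them.
If continuity is replaced by weak Pareto optimality, every solution still refines a continuous generalized Nash solution.
We then restrict the domain to convex problems.
There, both conclusions hold for two players, and both fail for three or more players, even under all five axioms.
\end{abstract}

\section{Introduction}

The independence axiom of Nash (1950) ignores the effect that removing alternatives may have on what the players can claim. A common response is to require independence only when the players' ideal payoffs keep their proportions. The resulting axiom, weak IIA, is satisfied by both the Nash solution and the solution of Kalai and Smorodinsky (1975). It is natural to ask how much structure this common principle imposes.

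Nakamura (2025a, Theorem 1), building on Nakamura (2025b), gave an answer for multi-valued solutions on compact comprehensive problems. Together with scale invariance, continuity, anonymity, and an efficiency axiom called intermediate Pareto, weak IIA characterizes the maximization of a symmetric max-min of weighted Nash products of normalized utilities. Anonymity and intermediate Pareto are substantive assumptions in that result. The former excludes unequal bargaining weights. The latter excludes the Kalai-Smorodinsky solution in its original, single-valued form.

This paper removes both assumptions and puts nothing in their place. Theorem \ref{thm_main} characterizes the solutions that satisfy scale invariance, continuity, and weak IIA. One new parameter appears, a closed cone that lists the admissible proportions among normalized utilities. There is a smallest such cone, and on it the objective is unique up to a positive factor. Nakamura's representation and the weighted Kalai-Smorodinsky solutions follow as special cases. Theorem \ref{thm_disc} removes continuity for weakly Pareto optimal solutions. These still maximize a continuous generalized Nash product, so discontinuities can come only from tie-breaking.

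We also study the classical domain of convex problems. It is not closed under unions, so the usual derivation of a transitive ranking is unavailable. Theorem \ref{thm_convex} shows that the three-axiom characterization nevertheless holds for two players. Proposition \ref{prop_counter} shows that it fails for every larger number of players.

Axioms close to weak IIA have mostly been used to single out particular solutions, as in Dubra (2001), Xu and Yoshihara (2006), and Peitler (2026). The last of these also treats asymmetric relative utilitarian solutions. Rationalizability on non-convex domains was studied by Ok and Zhou (1999), Mariotti (2000), and Xu and Yoshihara (2013), while Peters and Vermeulen (2012) described the weakly efficient, scale invariant solutions that satisfy full IIA. On convex problems, the closest results are those of Peters and Wakker (1991) and Bossert (1994), who rationalized single-valued, efficient, continuous two-person solutions under full IIA. Theorem \ref{thm_convex} assumes scale invariance, which they do not. In return, it needs only weak IIA, allows multiple values, and dispenses with either efficiency or continuity.

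Sections \ref{sec_problem} and \ref{sec_axioms} set out the model and the axioms. Section \ref{sec_main} states the main theorem and Section \ref{sec_special} derives its special cases. Section \ref{sec_disc} drops continuity, Section \ref{sec_convex} treats convex problems, and Section \ref{sec_concl} concludes. The proofs are collected in the Appendix.

\section{The bargaining problem}\label{sec_problem}

\subsection{Preliminary}

The players are $N=\{1,\dots,n\}$, where $n\ge2$, and disagreement yields $\zero$. We write $x\ge y$ (resp.\ $x\gg y$) if $x_i\ge y_i$ (resp.\ $x_i>y_i$) for all $i$. Products $ax$ and quotients $x/a$ of vectors are taken coordinatewise, and $x\cdot y$ is the inner product. Let $\|x\|=\max_i|x_i|$, $\one=(1,\dots,1)$, and $Q=[0,1]^n$, and let $e^i$ be the $i$th unit vector. For a permutation $\pi$ of $N$, let $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. An object is \emph{symmetric} if it is invariant under all permutations. For $A\subset\R^n_+$, let $\cmp A=\{x\in\R^n_+\mid x\le a\text{ for some }a\in A\}$, and let $\conv A$ be the convex hull.

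A \emph{problem} is a nonempty compact set $S\subset\R^n_+$ such that $S=\cmp S$ and $b_i(S):=\max_{x\in S}x_i>0$ for all $i$. Let $\B$ be the set of problems and $\BE$ the set of those with $b_1(S)=\dots=b_n(S)$. Their convex members form $\BC$ and $\BCE$.

A \emph{cone} is a set $K\subset\R^n_+$ such that $\zero\in K$ and $\alpha K=K$ for all $\alpha>0$. It need not be convex. A function $V$ is \emph{homogeneous} if $V(\alpha x)=\alpha V(x)$ for all $\alpha>0$.

\subsection{Bargaining solutions}

A \emph{solution} $F$ selects a nonempty set $F(S)\subset S$ from each problem in its domain. The domain is $\B$ unless we specify $\BC$.

Let $\Delta=\{w\in\R^n_+\mid\sum_iw_i=1\}$. A \emph{generalized Nash product} is a continuous function $V:\R^n_+\to\R_+$ of the form
\begin{equation}\label{eq_gnp}
V(x)=\max_{c\in\mathbb C}\min_{w\in\Delta}c(w)\prod_{i\in N}x_i^{w_i},
\end{equation}
where $\mathbb C$ is a nonempty collection of log-convex functions $c:\Delta\to\R_{++}\cup\{+\infty\}$ with $\max_{c\in\mathbb C}\min_{w\in\Delta}c(w)=1$. Weights with $c(w)=+\infty$ are ignored, and $0^0=1$. This is Nakamura's multiplicative version of the dual-self model of Chandrasekher et al.\ (2022), without symmetry. By Lemma \ref{lem_gnp} in the Appendix, the generalized Nash products are exactly the continuous, nondecreasing, homogeneous functions with $V(\one)=1$.

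For a continuous function $V$ and a closed cone $K$, define
\begin{equation}\label{eq_FVK}
F^{V,K}(S)=\argmax_{x\in S:\ x/b(S)\in K}V\left(\frac{x}{b(S)}\right).
\end{equation}
We write $F^V$ when $K=\R^n_+$. If $V$ is a generalized Nash product, we call $F^V$ a \emph{generalized Nash solution}.

\section{Axioms for solutions}\label{sec_axioms}

Our main theorem uses the following three axioms of Nakamura (2025a). In each axiom, all problems are understood to lie in the domain of $F$.

\begin{description}
\item[Scale Invariance.] $F(aS)=aF(S)$ for every problem $S$ and every $a\in\R^n_{++}$.
\item[Continuity.] If $S^k\to S$ in the Hausdorff metric, $x^k\in F(S^k)$, and $x^k\to x$, then $x\in F(S)$.
\item[Weak IIA.] If $S,T\in\BE$, $T\subset S$, and $F(S)\cap T\ne\emptyset$, then $F(T)=F(S)\cap T$.
\end{description}

Three further axioms enter the special cases and extensions.

\begin{description}
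\item[Weak Pareto.] If $x\in F(S)$, then no $y\in S$ satisfies $y\gg x$.
\item[Intermediate Pareto.] Weak Pareto holds, and each $F(S)$ contains a \emph{strictly efficient} point, that is, a point $x$ such that no $y\in S\setminus\{x\}$ satisfies $y\ge x$.
\item[Anonymity.] $F(S)$ is symmetric whenever $S$ is symmetric.
\end{description}

\section{A general representation theorem}\label{sec_main}

For a solution $F$, let $X_F$ be the union of the sets $F(S)$ over all $S\in\BE$ in its domain, and let $K_F=X_F\cup\{\zero\}$.

\begin{theorem}\label{thm_main}
A solution $F$ on $\B$ satisfies \emph{scale invariance}, \emph{continuity}, and \emph{weak IIA} if and only if $F=F^{V,K}$, where $K$ is a closed cone and $V$ is either a generalized Nash product or identically zero.

In that case, $K_F$ is the smallest cone that can be used in such a representation, and the restriction of $V$ to $K_F$ is the same in all representations up to a positive factor.
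\end{theorem}

Thus the three axioms allow two kinds of solutions. The first kind is
\[
F(S)=\argmax_{x\in S:\ x/b(S)\in K}\left\{\max_{c\in\mathbb C}\min_{w\in\Delta}c(w)\prod_{i\in N}\left(\frac{x_i}{b_i(S)}\right)^{w_i}\right\},
\]
and the second is $F(S)=\{x\in S\mid x/b(S)\in K\}$. One may think of an arbitrator who first decides which proportions among normalized gains are acceptable. She then either ranks the acceptable agreements by a generalized Nash product or declines to rank them. No compatibility between $K$ and $V$ is required. For example, she may maximize the Nash product subject to the condition that nobody's normalized gain exceeds twice that of anybody else.

The cone is needed even if anonymity alone is removed from Nakamura's list. Let $n=2$, $V(x)=\|x\|$, and $K=\{x\mid x_1\ge x_2\text{ or }x_1=0\}$. When $b(S)=\one$,
\[
F^{V,K}(S)=\{x\in S\mid x_1=1\}\cup\{(0,1)\}.
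\]
This solution satisfies intermediate Pareto. From $Q$ it selects $(0,1)$ and rejects $(1/2,1)$, so it is not of the form $F^W$ for any nondecreasing $W$.

The proof starts by ranking problems rather than outcomes. Each problem is assigned the size of an equivalent cube, and each outcome is assigned the value of the smallest problem in $\BE$ that contains it. This adapts the construction in Nakamura (2025b), which compares symmetric hulls with equal outcomes and relies on the two axioms we drop.

The three axioms are independent, as examples in Nakamura (2025a) show. The utilitarian solution violates only scale invariance, the lexicographic Kalai-Smorodinsky solution only continuity, and the weak Pareto correspondence only weak IIA.

\section{Special cases: efficiency, anonymity, and single values}\label{sec_special}

We can now identify the role of the remaining axioms. For $a\in\R^n_+\setminus\{\zero\}$, the \emph{weighted Kalai-Smorodinsky solution} selects the largest feasible multiple of $a\,b(S)$.

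\begin{proposition}\label{prop_special}
Let $F$ be a solution on $\B$ that satisfies \emph{scale invariance}, \emph{continuity}, and \emph{weak IIA}.
\begin{enumerate}
\item[(i)] $F$ satisfies \emph{weak Pareto} if and only if $\zero\notin F(S)$ for at least one problem $S$.
\item[(ii)] $F$ satisfies \emph{anonymity} if and only if $V$ and $K$ in Theorem \ref{thm_main} can be chosen symmetric.
\item[(iii)] $F$ satisfies \emph{anonymity} and \emph{intermediate Pareto} if and only if $F=F^V$ for a generalized Nash product $V$ with a symmetric collection $\mathbb C$.
\item[(iv)] $F$ is single-valued if and only if it is a weighted Kalai-Smorodinsky solution or $F(S)=\{\zero\}$ for all $S$.
\end{enumerate}
\end{proposition}

Part (iii) recovers Nakamura's representation. Its two axioms make the objective symmetric and nonzero, and they force every direction to be admissible. Part (i) says that rejecting disagreement once implies weak efficiency everywhere. It is in the spirit of the efficiency-free characterizations of Roth (1977) and Rachmilevitch (2014). Part (iv) uses no efficiency or monotonicity axiom. It parallels the result of Mariotti (2000) that continuous, rational, weakly efficient choice functions follow a monotone path.

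\section{Solutions without continuity}\label{sec_disc}

Lexicographic solutions lie outside Theorem \ref{thm_main}, and the next result covers them. An ordering (a complete and transitive relation) $\trianglerighteq$ on $\R^n_+$ is \emph{homothetic} if $x\trianglerighteq y$ implies $\alpha x\trianglerighteq\alpha y$ for all $\alpha>0$.

\begin{theorem}\label{thm_disc}
A solution $F$ on $\B$ satisfies \emph{weak Pareto}, \emph{scale invariance}, and \emph{weak IIA} if and only if there are a generalized Nash product $V$ and a homothetic ordering $\trianglerighteq$ such that, for all $S\in\B$,
\begin{equation}\label{eq_tie}
F(S)=\left\{x\in F^V(S)\ \middle|\ \frac{x}{b(S)}\trianglerighteq\frac{y}{b(S)}\text{ for all }y\in F^V(S)\right\}.
\end{equation}
\end{theorem}

The point is that $V$ is continuous on the whole orthant, although no continuity is assumed of $F$. This follows from the requirement that every problem have a chosen outcome. The same requirement restricts $\trianglerighteq$, since \eqref{eq_tie} may be empty for an arbitrary ordering.

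\section{Convex problems}\label{sec_convex}

If the players can randomize, only convex problems arise, and the axioms constrain far fewer pairs of problems. For two players, they still yield the same representation.

\begin{theorem}\label{thm_convex}
Let $n=2$, and let $F$ be a solution on $\BC$.
\begin{enumerate}
\item[(i)] $F$ satisfies \emph{scale invariance}, \emph{continuity}, and \emph{weak IIA} if and only if it is the restriction to $\BC$ of a solution $F^{V,K}$ as in Theorem \ref{thm_main}.
\item[(ii)] If $F$ satisfies \emph{weak Pareto}, \emph{scale invariance}, and \emph{weak IIA}, then there is a generalized Nash product $V$ such that $F(S)\subset F^V(S)$ for all $S\in\BC$.
\end{enumerate}
\end{theorem}

In particular, a two-person solution on $\BC$ that satisfies the three axioms can always be extended to $\B$ without violating them.

On $\BC$, the cone is needed even under all five of Nakamura's axioms. Take $n=2$ and
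\[
V(x)=\max\{\tfrac23\|x\|,\min_ix_i\},\qquad K=\{x\mid x_1=x_2\text{ or }3\min_ix_i\le\|x\|\}.
\]
Only the second half of intermediate Pareto needs checking. Let $S$ be convex with $b(S)=\one$, and let $(d,d)$ be its highest diagonal point, which is strictly efficient by convexity. If $d\ge2/3$, this point is chosen. Otherwise one of $(1,1/3)$ and $(1/3,1)$ is infeasible, say the first. The highest feasible point $(1,a)$ is then chosen and strictly efficient. Yet from $\conv\{\zero,e^1,e^2,(1,2/5)\}$, where $d=5/8$, the solution selects $(1,0)$ and rejects $(1,2/5)$. It is therefore not a generalized Nash solution.

The restriction to two players in Theorem \ref{thm_convex} cannot be relaxed.

\begin{proposition}\label{prop_counter}
For every $n\ge3$, there is a single-valued solution $F$ on $\BC$ that satisfies all the axioms of Section \ref{sec_axioms} and has the following property. There are no generalized Nash product $V$ and closed cone $K$ such that $F(S)\subset F^{V,K}(S)$ for all $S\in\BC$.
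\end{proposition}

The solution we construct selects the outcome $x$ that maximizes the Nash product with weights $w(x)$, where $w(x)$ is close to equal weights but depends on $x$. The use of a non-integrable demand system goes back to Gale (1960) and, in bargaining, to Peters and Wakker (1991). The additional task here is to satisfy anonymity and scale invariance at the same time.

\section{Concluding remark}\label{sec_concl}

On the domain of all compact comprehensive problems, generalized Nash products arise from scale invariance and weak IIA once either continuity or weak Pareto is added, apart from the solutions that select every admissible outcome. On convex problems, the same is true exactly when there are two players. We have not characterized the solutions on $\BC$ for $n\ge3$. Proposition \ref{prop_counter} shows that such a characterization must go beyond the class \eqref{eq_FVK}.

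\appendix
\section{Appendix: proofs of the results}

A scale invariant solution is determined by its values on $\BE$. Moreover, if $V$ is homogeneous, then $F^{V,K}(S)=\argmax_{S\cap K}V$ for $S\in\BE$. We therefore verify representations only on $\BE$ or $\BCE$.

For $x\in\R^n_+\setminus\{\zero\}$, let
\[
S_x=\cmp\{x,\|x\|e^1,\dots,\|x\|e^n\},\qquad C_x=\conv S_x.
\]
These are the smallest members of $\BE$ and $\BCE$, respectively, that contain $x$. Both depend continuously on $x$. Under weak IIA, for $x\ne\zero$,
\begin{equation}\label{eq_range}
x\in K_F\iff x\in F(S_x),
\end{equation}
with $C_x$ in place of $S_x$ when the domain is $\BC$. On either domain, it follows that $K_F$ is a closed cone if $F$ also satisfies scale invariance and continuity.

The next lemma combines two known facts about nondecreasing homogeneous functions: continuous extension to the boundary (Burbanks et al., 2003) and representation by min-type functions (Rubinov, 2000). We include the short proof.

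\begin{lem}\label{lem_gnp}
Let $W:\R^n_+\to\R_+$ be nondecreasing and homogeneous with $W(\one)=1$. Then $\overline W(x):=\inf_{\eps>0}W(x+\eps\one)$ is a generalized Nash product, and $\overline W\ge W$. If $W$ is symmetric, $\mathbb C$ can be chosen symmetric.
\end{lem}

\begin{proof}
The function $V=\overline W$ is nondecreasing and homogeneous, with $V(\one)=1$ and $V\ge W$. Let $x^k\to x$ and $\eps\in(0,1)$. For large $k$ we have $(1-\eps)x\le x^k\le x+\eps\one$, and hence $(1-\eps)V(x)\le V(x^k)\le W(x+2\eps\one)$. So $V$ is continuous.

For each $a$ with $V(a)=1$, put $c_a(w)=\prod_{i:a_i>0}a_i^{-w_i}$ if $w_i=0$ whenever $a_i=0$, and $c_a(w)=+\infty$ otherwise. This function is log-convex, and
\[
\mu_a(x):=\min_{w\in\Delta}c_a(w)\prod_ix_i^{w_i}=\min_{i:a_i>0}\frac{x_i}{a_i}.
\]
Since $x\ge\mu_a(x)a$, we have $V(x)\ge\mu_a(x)$. Equality holds for $a=x/V(x)$ if $V(x)>0$, and for every $a$ if $V(x)=0$. Thus \eqref{eq_gnp} holds with $\mathbb C=\{c_a\mid V(a)=1\}$, which is symmetric when $W$ is. Setting $x=\one$ gives the normalization.
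\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\paragraph{The if part.} Scale invariance and weak IIA of $F^{V,K}$ are immediate. Normalized problems converge when the problems do, so it suffices to check continuity when $b(S^k)=b(S)=\one$. Let $S^k\to S$ and $F^{V,K}(S^k)\ni x^k\to x$. Then $x\in S\cap K$. Take $y\in S\cap K$ and $\eps\in(0,1)$. There are $y^k\in S^k$ with $y^k\to y$, and eventually $y^k\ge(1-\eps)y$. Then $(1-\eps)y\in S^k\cap K$, so $V(x^k)\ge(1-\eps)V(y)$. It follows that $V(x)\ge V(y)$.

\paragraph{The only-if part.} Let $F$ satisfy scale invariance and weak IIA. Continuity is not used until Claim \ref{cl_rep}. For $S,T\in\BE$ we have $S\cup T\in\BE$, and we define
\[
S\succsim T\iff F(S\cup T)\cap S\ne\emptyset.
\]
Let $\sim$ and $\succ$ be its symmetric and asymmetric parts. The proof of transitivity below is the classical one of Arrow (1959).

\begin{claim}\label{cl_order}
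The relation $\succsim$ is an ordering, and $S\succsim T$ implies $\alpha S\succsim\alpha T$ for $\alpha>0$. In addition:
\begin{enumerate}
\item[(a)] If $T\subset S$, then $S\succsim T$, with $S\sim T$ if and only if $F(S)$ meets $T$.
\item[(b)] If $S\sim T$, then $F(T)\cap S\subset F(S)$.
\item[(c)] If $F(T)$ meets $S$, then $S\succsim T$.
\end{enumerate}
\end{claim}

\begin{proof}
Completeness, the scaling property, and (a) are immediate. Let $S\succsim T\succsim U$ and $Z=S\cup T\cup U$. If $F(Z)$ meets $T\cup U$, it includes $F(T\cup U)$ by weak IIA and so meets $T$. In any case, then, $F(Z)$ meets $S\cup T$. Hence it includes $F(S\cup T)$ and meets $S$. By weak IIA, $F(S\cup U)=F(Z)\cap(S\cup U)$ meets $S$, so $S\succsim U$.

In (b), weak IIA gives $F(S)=F(S\cup T)\cap S$ and $F(T)=F(S\cup T)\cap T$. In (c), $F(S\cup T)$ meets $S$ or $T$, and in the latter case it includes $F(T)$ and again meets $S$.
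\end{proof}

Define
\[
v(S)=\inf\{\alpha>0\mid\alpha Q\succsim S\},\qquad V(x)=v(S_x)\ \text{ for }x\ne\zero,\qquad V(\zero)=0.
\]
By Claim \ref{cl_order}, $v$ is finite, $v(\alpha S)=\alpha v(S)$, and $S\succsim T$ implies $v(S)\ge v(T)$. Hence $V$ is homogeneous and nondecreasing.

Call $F$ \emph{degenerate} if $\lambda Q\sim Q$ for some $\lambda>1$. In that case $\lambda^kQ\sim Q$ for all integers $k$. By (a), all positive multiples of $Q$ are then indifferent, so $v$ and $V$ vanish. If $F$ is not degenerate, then $v(\alpha Q)=\alpha$ and $V(\one)=1$.

\begin{claim}\label{cl_max}
For $S\in\BE$, we have $V\le v(S)$ on $S$ and $V=v(S)$ on $F(S)$.
\end{claim}

\begin{proof}
If $x\in S\setminus\{\zero\}$, then $S_x\subset S$, and both assertions follow from (a). If $\zero\in F(S)$, then $S\sim\frac12S$ by (a), so $v(S)=0=V(\zero)$.
\end{proof}

\begin{claim}\label{cl_cont}
If $F$ is not degenerate, $V$ is a generalized Nash product.
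\end{claim}

\begin{proof}
By Lemma \ref{lem_gnp}, it is enough to show that $V=\overline V$. Suppose that $L:=\overline V(x)>V(x)$. Then $x\ne\zero$. Put
\[
y^k=\frac{k}{k+1}\,\frac{L}{V(x+\one/k)}\,(x+\one/k),\qquad k=1,2,\dots.
\]
Then $y^k\to x$ and $V(y^k)=kL/(k+1)$. The set $A=\{x,y^1,y^2,\dots\}$ is compact, so $S=\bigcup_{y\in A}S_y$ belongs to $\BE$. By Claim \ref{cl_max}, $V\le V(y)<L$ on each $S_y$. Thus $V$ has supremum $L$ on $S$ and does not attain it. This contradicts Claim \ref{cl_max}, because $F(S)\ne\emptyset$.
\end{proof}

From now on, assume that $F$ also satisfies continuity.

\begin{claim}\label{cl_rep}
If $v(S)\ge v(T)$, then $S\succsim T$.
\end{claim}

\begin{proof}
Let $S^\eps=(1+\eps)S\cup\eps Q$. If $F$ is degenerate, then $S^\eps\succsim\eps Q\succsim T$. If not, then $v(S^\eps)\ge\max\{(1+\eps)v(S),\eps\}>v(T)$, so $S^\eps\succ T$. In both cases there is $x^\eps\in F(S^\eps\cup T)\cap S^\eps$. By continuity, any cluster point as $\eps\to0$ lies in $F(S\cup T)\cap S$.
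\end{proof}

Let $S\in\BE$. By Claim \ref{cl_max}, $F(S)\subset\argmax_{S\cap K_F}V$, and the maximum is $v(S)$. Conversely, let $y\in S\cap K_F$ with $V(y)=v(S)$. If $y\ne\zero$, then $y\in F(T)$ for some $T\in\BE$, and $v(T)=V(y)=v(S)$. Claim \ref{cl_rep} gives $S\sim T$, and (b) gives $y\in F(S)$. If $y=\zero$, then $v(S)=0$, so $F(S\cup\eps Q)$ meets $\eps Q$ for every $\eps>0$. Continuity gives $\zero\in F(S)$. Therefore $F=F^{V,K_F}$.

\paragraph{Uniqueness.} Let $F=F^{V',K'}$ be any representation. Clearly $K_F\subset K'$. For nonzero $x,y\in K_F$, \eqref{eq_range} shows that the maxima of $V'$ on $S_x\cap K'$ and $S_y\cap K'$ are $V'(x)$ and $V'(y)$. Hence $V'(x)\ge V'(y)$ if and only if $x\in F(S_x\cup S_y)$. So $V$ and $V'$ rank $K_F\setminus\{\zero\}$ in the same way. Comparing $x$ with $2x$ shows that they have the same zeros there. Since $V'$ is constant on $\{x\in K_F\mid V(x)=1\}$, homogeneity makes it a positive multiple of $V$ on $K_F$. \qed

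\subsection{Proof of Proposition \ref{prop_special}}

Write $F=F^{V,K_F}$, with $V$ as constructed above.

(i) Weak Pareto implies $\zero\notin F(Q)$. Conversely, if $\zero$ is rejected in some problem, then $V(a)>0$ for some $a\in K_F$. Suppose that $S\in\BE$, $x\in F(S)$, and $x\ll y\in S$. Then $S$ contains a positive multiple of $a$, so $V(x)>0$. It also contains $\lambda x$ for some $\lambda>1$, which contradicts the maximality of $V(x)$ on $S\cap K_F$.

(ii) The if part is clear. Assume anonymity, take $x\ne\zero$, and let
\[
T=\bigcup_\pi S_{x^\pi}=\cmp\{x^\pi\mid\pi\text{ is a permutation}\}.
\]
The set $F(T)$ meets some $S_{x^\pi}$, and by symmetry it meets all of them. Hence $V(x^\pi)=v(T)$ for all $\pi$, and $F(S_x)\subset F(T)$. If $x\in K_F$, then $x\in F(T)$ by \eqref{eq_range}, so $x^\pi\in F(T)\subset K_F$ for all $\pi$.

(iii) The strictly efficient points of this $T$ are permutations of $x$. The two axioms therefore give $x\in F(T)$, so $K_F=\R^n_+$. By weak Pareto $V$ is nonzero, and by the proof of (ii) it is symmetric. Lemma \ref{lem_gnp} supplies a symmetric $\mathbb C$. Conversely, such an $F^V$ is anonymous, and it satisfies weak Pareto by (i). Each maximizer lies below a strictly efficient point, which is also a maximizer.

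(iv) The weighted Kalai-Smorodinsky solutions are single-valued. (They satisfy the three axioms: take $V=\|\cdot\|$ and let $K$ be the ray through $a$.) Now let $F$ be single-valued. If $K_F=\{\zero\}$, then $F$ always selects $\zero$. Otherwise, each nonzero $x\in K_F$ has $V(x)>0$, since $F(S_x)$ would contain both $x$ and $\zero$ if $V(x)=0$. Any $x,y\in K_F$ with $V(x)=V(y)=1$ both belong to $F(S_x\cup S_y)$, so they coincide. Hence $K_F$ is a ray along which $V$ strictly increases. \qed

\subsection{Proof of Theorem \ref{thm_disc}}

Suppose that \eqref{eq_tie} holds. Scale invariance is clear. On $\BE$, $F$ selects the best elements of a fixed ordering, which compares first by $V$ and then by $\trianglerighteq$. This gives weak IIA. If $y\gg x$, then $V(y)>0$ and $y\ge\lambda x$ for some $\lambda>1$, so $V(y)>V(x)$. This gives weak Pareto.

Conversely, assume the three axioms. By weak Pareto, $F(\lambda Q)\cap Q=\emptyset$ for $\lambda>1$, so $F$ is not degenerate. Claims \ref{cl_max} and \ref{cl_cont} give a generalized Nash product $V$ with $F(S)\subset F^V(S)$ for all $S$.

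For each $x\in X_F$, choose $T_x\in\BE$ with $x\in F(T_x)$. By Claim \ref{cl_order}(c), $T_x$ is unique up to indifference. Let $x\trianglerighteq y$ if either $y\notin X_F$, or $x,y\in X_F$ and $T_x\succsim T_y$. This is a homothetic ordering. Let $S\in\BE$, $x\in F(S)$, and $y\in S$. If $y\notin X_F$, then $y$ is ranked strictly below $x$. If $y\in X_F$, then $T_x\sim S\succsim T_y$ by (c), and by (b) and (c) indifference holds exactly when $y\in F(S)$. Thus $F(S)$ is the set of $\trianglerighteq$-best elements of $S$. Since $F(S)\subset F^V(S)\subset S$, \eqref{eq_tie} follows. \qed

\subsection{Proof of Theorem \ref{thm_convex}}

The if part of (i) follows from Theorem \ref{thm_main}. Let $F$ satisfy scale invariance and weak IIA on $\BC$.

For $S\in\BC$, let $g_S(x)=\inf\{\alpha>0\mid x\in\alpha S\}$ be its gauge. It is the restriction of a norm to $\R^n_+$, it is nondecreasing, and $S=\{x\in\R^n_+\mid g_S(x)\le1\}$. Also, $S\in\BCE$ if and only if $g_S(e^i)$ does not depend on $i$. Consequently, $\BCE$ is closed under positive linear combinations of gauges. It is also closed under finite intersections and convex hulls of finite unions.

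We first work under the following condition, which weak Pareto implies:
\begin{equation}\label{eq_radial}
g_S(x)=1\quad\text{for all }S\in\BCE\text{ and }x\in F(S).
\end{equation}

\begin{claim}\label{cl_two}
Assume \eqref{eq_radial}. If $S,T\in\BCE$, $x\in F(S)$, and $y\in F(T)$, then $g_S(y)g_T(x)\ge1$.
\end{claim}

\begin{proof}
Otherwise, after replacing $(T,y)$ by a suitable $(\alpha T,\alpha y)$, both factors are less than one. Then $x,y\in S\cap T$, and weak IIA gives $F(S)\cap T=F(S\cap T)=F(T)\cap S$. So $y\in F(S)$, contrary to \eqref{eq_radial}.
\end{proof}

To pass from pairs to longer cycles, we treat linear combinations of gauges as prices in an auxiliary demand system. As in Kihlstrom et al.\ (1976), its Slutsky matrix is negative semidefinite. With two players the matrix has rank at most one, which forces symmetry. Related passages from two-cycles to all cycles are due to Rose (1958) for two goods and Saks and Yu (2005) for finitely many outcomes.

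A map $\phi$ from a subset of $\R^m$ to $\R^m$ is a \emph{monotone operator} if $(s-t)\cdot(\phi(s)-\phi(t))\ge0$ for all $s,t$. We use the theorem of Mignot (1976) that a monotone operator on an open subset of $\R^m$ is Fr\'echet differentiable almost everywhere (see also Alberti and Ambrosio, 1999).

\begin{claim}\label{cl_cycle}
Assume \eqref{eq_radial} and $n=2$. If $P_k\in\BCE$ and $x^k\in F(P_k)$ for $k=1,\dots,m$, and $x^{m+1}=x^1$, then $\sum_{k=1}^mg_{P_k}(x^{k+1})\ge m$.
\end{claim}

\begin{proof}
\emph{Step 1: an auxiliary demand system.} Let $z^k=x^{k+1}/g_{P_k}(x^{k+1})$. Replacing $P_k$ by its subset $\conv(C_{x^k}\cup C_{z^k})$ leaves $g_{P_k}(x^{k+1})$ unchanged, and $x^k$ remains chosen by weak IIA. So we may assume that every $P_k$ is a polygon. Then $G=(g_{P_1},\dots,g_{P_m})$ is linear on each of finitely many cones that cover $\R^2_+$. Its values therefore lie in the union of a finite family $\mathcal L$ of linear subspaces of $\R^m$ of dimension at most two.

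For $t\in D:=\R^m_+\setminus\{\zero\}$, let $P(t)\in\BCE$ be the problem with gauge $t\cdot G$. If $u^k$ is the $k$th unit vector of $\R^m$, then $P(u^k)=P_k$. Choose $x(t)\in F(P(t))$ with $x(u^k)=x^k$, and put $\xi(t)=G(x(t))$. By \eqref{eq_radial} and Claim \ref{cl_two},
\begin{equation}\label{eq_warp}
t\cdot\xi(t)=1,\qquad(s\cdot\xi(t))(t\cdot\xi(s))\ge1\qquad(s,t\in D).
\end{equation}
The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq_mono}
(s-t)\cdot(\xi(s)-\xi(t))=2-s\cdot\xi(t)-t\cdot\xi(s)\le0.
\end{equation}
By Mignot's theorem applied to $-\xi$, the map $\xi$ is differentiable almost everywhere on $\R^m_{++}$. In particular, it is measurable. Finally, choose $\gamma$ with $g_{P_j}\le\gamma g_{P_k}$ for all $j,k$. Then
\begin{equation}\label{eq_bound}
0\le\xi_j(t)\le\gamma\Big/\sum_kt_k.
\end{equation}

\emph{Step 2: the derivative is symmetric.} Let $\xi$ be differentiable at $t\gg\zero$ with Jacobian $A$, and put $M=A+\xi(t)\xi(t)^\top$. Given $h\in\R^m$, there is a sequence $r_l\downarrow0$ along which $\xi(t+r_lh)$ stays in one member of $\mathcal L$. That subspace contains both $\xi(t)$ and $Ah$. A real vector space is not a finite union of proper subspaces, so a single $L\in\mathcal L$ contains $\xi(t)$ and the whole range of $A$.

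Differentiating $t\cdot\xi(t)=1$ gives $t\cdot Mh=0$ for all $h$. Hence the range of $M$ lies in $L\cap t^\perp$. This subspace has dimension at most one, because $\xi(t)\in L\setminus t^\perp$. Write $M=pq^\top$.

For $s=t+rh$, we have $s\cdot\xi(t)=1+r\,h\cdot\xi(t)$ and
\[
t\cdot\xi(s)=1-r\,h\cdot\xi(s)=1-r\,h\cdot\xi(t)-r^2\,h\cdot Ah+o(r^2).
\]
Their product is $1-r^2\,h\cdot Mh+o(r^2)$. By \eqref{eq_warp}, $(p\cdot h)(q\cdot h)\le0$ for all $h$. Thus $p$ and $q$ are linearly dependent, so $M$ and $A$ are symmetric.

\emph{Step 3: smoothing preserves symmetry.} This needs proof because $\xi$ may jump. Let $\rho\ge0$ be smooth, with integral one and support in the unit ball. Put $\rho_\eps(t)=\eps^{-m}\rho(t/\eps)$ and $\xi^\eps=\xi*\rho_\eps$ on $(\eps,\infty)^m$. Then $-\xi^\eps$ is a smooth monotone operator. Fix $i\ne j$ and let $\kappa^\eps=\partial_i\xi^\eps_j-\partial_j\xi^\eps_i$.

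At a point of differentiability of $\xi$, the Jacobian of $\xi^\eps$ converges to that of $\xi$. Indeed, the first-order remainder is $o(\eps)$ on the ball of radius $\eps$, and $\int|\nabla\rho_\eps|=O(1/\eps)$. By Step 2, $\kappa^\eps\to0$ almost everywhere.

Fix a compact box $B\subset\R^m_{++}$. On a slice of $B$ where only $t_i$ and $t_j$ vary, consider
\[
\Phi(t_i,t_j)=(t_i-\xi^\eps_i(t),\ t_j-\xi^\eps_j(t)).
\]
This map is the identity plus a monotone operator. It is therefore injective, and the symmetric part $H$ of its Jacobian is positive definite. Its Jacobian determinant is $\det H+(\kappa^\eps)^2/4$. By change of variables, the integral of $(\kappa^\eps)^2/4$ over the slice is at most the area of the image. By \eqref{eq_bound}, this area is bounded uniformly over slices and small $\eps$.

Thus $\kappa^\eps$ is bounded in $L^2(B)$, hence uniformly integrable, and so $\kappa^\eps\to0$ in $L^1(B)$. Since $\xi^\eps\to\xi$ locally in $L^1$, we obtain $\partial_i\xi_j=\partial_j\xi_i$ on $\R^m_{++}$ in the sense of distributions. Convolving with $\rho_\eps$ shows that $\kappa^\eps=0$.

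\emph{Step 4: a concave potential.} For $\eps<1$, Step 3 gives $\xi^\eps=\nabla\psi^\eps$ on $(\eps,\infty)^m$, where $\psi^\eps$ is concave and vanishes at $(1,\dots,1)$. By \eqref{eq_bound}, along a sequence $\eps\to0$ these functions converge locally uniformly to a concave function $\psi$ on $\R^m_{++}$. By the same bound, $\psi$ is Lipschitz on $\{t\gg\zero\mid\sum_kt_k>\eta\}$ for each $\eta>0$, so it extends continuously to $D$. At each continuity point $t\gg\zero$ of $\xi$, we have $\xi^\eps(t)\to\xi(t)$, so $\xi(t)$ is a supergradient of $\psi$.

Now fix any $t\in D$. By Fubini's theorem, for almost every $s\gg\zero$, the point $t_r=t+r(s-t)$ is a continuity point of $\xi$ for almost every $r\in(0,1)$. For such $s$, \eqref{eq_mono} gives
\[
\psi(s)-\psi(t)=\int_0^1\xi(t_r)\cdot(s-t)\,dr\le\xi(t)\cdot(s-t).
\]
By continuity of $\psi$, the inequality between the outer terms holds for all $s\in D$. Taking $s=u^k$ and $t=u^{k+1}$, with $u^{m+1}=u^1$, yields $\psi(u^k)-\psi(u^{k+1})\le g_{P_k}(x^{k+1})-1$. Summing over $k$ proves the claim.
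\end{proof}

The next construction follows the revealed preference theory of homothetic demand (cf.\ Varian, 1983).

\begin{claim}\label{cl_V}
Assume \eqref{eq_radial} and $n=2$. There is a generalized Nash product $V$ such that $F(S)\subset\argmax_SV$ for all $S\in\BCE$.
\end{claim}

\begin{proof}
Write $xRy$ if $x\in F(S)$ and $y\in S$ for some $S\in\BCE$, and let $R^*$ be the transitive closure of $R$. Fix $q\in F(Q)$ and define
\[
W(y)=\inf\{\alpha>0\mid(\alpha q)R^*y\}.
\]
Since $\alpha q\in F(\alpha Q)$, we have $W(y)\le\|y\|$. The function $W$ is homogeneous by scale invariance, and nondecreasing because problems are comprehensive. Also, $xRy$ implies $W(x)\ge W(y)$.

Suppose that $\alpha q=x^1Rx^2R\cdots Rx^mRq$ with $\alpha<1$, and let $P_1,\dots,P_m$ be problems that witness these relations. Then $g_{P_k}(x^{k+1})\le1$ for $k<m$, and $g_{P_m}(x^1)\le\alpha$. This contradicts Claim \ref{cl_cycle}. Hence $1\le W(q)\le W(\one)\le1$, and $V=\overline W$ is a generalized Nash product by Lemma \ref{lem_gnp}.

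Let $x\in F(S)$ and $y\in S$. The vector $(y+\eps\one)/g_S(y+\eps\one)$ belongs to $S$, so $W(y+\eps\one)\le g_S(y+\eps\one)W(x)$. Letting $\eps\to0$ gives $V(y)\le W(x)\le V(x)$.
\end{proof}

This proves (ii). To finish (i), assume continuity, so that $K_F$ is a closed cone.

\emph{Case 1: \eqref{eq_radial} holds.} Take $V$ from Claim \ref{cl_V}. Let $S\in\BCE$ and $\mu=\max_SV$. Since $S$ contains a strictly positive vector, $\mu>0$. It suffices to show that each $y\in S\cap K_F$ with $V(y)=\mu$ belongs to $F(S)$.

For $\lambda>1$, let $T=\conv(S\cup\lambda C_y)$, so that $S\subset T\subset\lambda S$. Take $z\in F(T)$, and write $z=(1-r)z'+r\lambda z''$ with $z'\in S$, $z''\in C_y$, and $r\in[0,1]$. Since $V\le\mu g_S$,
\[
\lambda\mu=V(\lambda y)\le V(z)\le\mu g_S(z)\le\mu(1-r+r\lambda).
\]
Hence $r=1$, and $F(T)$ meets $\lambda C_y$. By \eqref{eq_range} and weak IIA, $\lambda y\in F(\lambda C_y)\subset F(T)$. Letting $\lambda\downarrow1$ gives $y\in F(S)$. Thus $F=F^{V,K_F}$ on $\BC$.

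\emph{Case 2: \eqref{eq_radial} fails.} There are $S\in\BCE$, $x\in F(S)$, and $\lambda>1$ with $\lambda x\in S$. Since $\lambda x\in F(\lambda S)$, weak IIA gives $F(S)=F(\lambda S)\cap S$. Scaling and iterating, we get $F(S)=F(\lambda^kS)\cap S$ for all $k\ge1$. So $\lambda^{-k}x\in F(S)$ for all $k$, and $\zero\in F(S)$ by continuity. Every $T\in\BCE$ lies in a multiple of $S$, so $\zero\in F(T)$ as well.

Now let $T,U\in\BCE$ and $y\in T\cap F(U)$, and put $Z=\conv(T\cup U)$. Since $\zero\in F(Z)$, weak IIA gives $F(U)=F(Z)\cap U$ and $F(T)=F(Z)\cap T$. Hence $y\in F(T)$. Therefore $F(T)=T\cap K_F$, which is the representation with $V=0$. \qed

\subsection{Proof of Proposition \ref{prop_counter}}

For $x\gg\zero$, let $s_i=x_i/\sum_jx_j$ and $\sigma_k=\sum_is_i^k$. In this proof, $\partial_i$ denotes differentiation with respect to $\log x_i$. We have $\partial_is_i=s_i(1-s_i)$ and $\partial_is_j=-s_is_j$ for $j\ne i$, so
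\begin{equation}\label{eq_sigma}
\partial_i\sigma_k=ks_i(s_i^{k-1}-\sigma_k).
\end{equation}
For $\delta>0$, define
\[
w_i(x)=\frac1n+\delta\,\sigma_2\,\partial_i\sigma_3,\qquad p_i(x)=\frac{w_i(x)}{x_i}.
\]
Then $p(x)\cdot x=\sum_iw_i(x)=1$ and $w(\alpha x)=w(x)$, and $w$ commutes with permutations. The functions $\sigma_2\partial_i\sigma_3$ and their derivatives are polynomials in $s$, and hence bounded. So there is $L$, independent of $\delta$, such that $|w_i(x)-w_i(y)|\le\delta L\|\log x-\log y\|$. Fix $\delta$ so small that $w_i\ge1/(2n)$ everywhere and $n\delta L<1/(8n^2)$.

\begin{claim}\label{cl_strict}
If $x,y\gg\zero$ are not proportional, then $(p(x)\cdot y)(p(y)\cdot x)>1$.
\end{claim}

\begin{proof}
Rescaling $y$ does not change the product. We may thus assume that $u=\log y-\log x$ has smallest coordinate $0$ and largest coordinate $d>0$. Using $e^r\ge1+r$ for all $r$ and $e^d\ge1+d+d^2/2$, we get
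\begin{align*}
(p(x)\cdot y)(p(y)\cdot x)&=\sum_{i,j}w_i(x)w_j(y)e^{u_i-u_j}\\
&\ge1+(w(x)-w(y))\cdot u+\frac{d^2}{8n^2}\ \ge\ 1-n\delta Ld^2+\frac{d^2}{8n^2}>1.\qedhere
\end{align*}
\end{proof}

\begin{claim}
Each $S\in\BC$ contains exactly one point $x\gg\zero$ such that
\begin{equation}\label{eq_vi}
p(x)\cdot y\le1\quad\text{for all }y\in S.
\end{equation}
\end{claim}

\begin{proof}
Let $\Delta'=\{\omega\in\Delta\mid\omega_i\ge1/(2n)\text{ for all }i\}$. For $\omega\in\Delta'$, the product $\prod_ix_i^{\omega_i}$ has a unique maximizer $x(\omega)$ on $S$. It is strictly positive and continuous in $\omega$, and it satisfies the first-order condition $\sum_i\omega_iy_i/x_i(\omega)\le1$ for all $y\in S$. By Brouwer's theorem, $\omega\mapsto w(x(\omega))$ has a fixed point in $\Delta'$, which gives \eqref{eq_vi}. Two points of $S$ that satisfy \eqref{eq_vi} are proportional by Claim \ref{cl_strict}, and then equal by \eqref{eq_vi}.
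\end{proof}

Call this point $f(S)$. It is strictly efficient because $p\gg\zero$. By uniqueness, $f$ commutes with permutations and with multiplication by positive scalars, and $f(T)=f(S)$ whenever $f(S)\in T\subset S$. Taking $y=b_i(S)e^i$ in \eqref{eq_vi} gives $f_i(S)\ge b_i(S)/(2n)$. So if $S^k\to S$ and $f(S^k)\to x$, then $x\gg\zero$, \eqref{eq_vi} passes to the limit, and $x=f(S)$. It follows that
\[
F(S)=\{b(S)\,f(S/b(S))\}
\]
satisfies all the axioms of Section \ref{sec_axioms}, and that $F(S)=\{f(S)\}$ on $\BCE$.

Suppose that $F(S)\subset F^{V,K}(S)$ on $\BC$ for a generalized Nash product $V$ and a closed cone $K$. Since $p(\one)=\one/n$ and $n\ge3$, there is an open neighborhood $O\subset\R^n_{++}$ of $\one$ such that $\|p(x)\|<1/2$ and $y/(p(x)\cdot y)\in2Q$ for all $x,y\in O$. For $x\in O$, the problem
\[
B(x)=\{y\in2Q\mid p(x)\cdot y\le1\}
\]
contains every $2e^i$. Hence $B(x)\in\BCE$, and $f(B(x))=x$. It follows that $O\subset K$ and that $V(y)\le(p(x)\cdot y)V(x)$ for all $x,y\in O$. Since $V>0$ on $O$, exchanging $x$ and $y$ gives
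\[
-\log(p(y)\cdot x)\le\log V(y)-\log V(x)\le\log(p(x)\cdot y).
\]
With $u=\log y-\log x$, both bounds equal $w(x)\cdot u+o(\|u\|)$. Therefore $\partial_i\log V=w_i$ on $O$. Since $w$ is smooth, for all $i,j$ we have on $O$
\[
0=\partial_jw_i-\partial_iw_j=\delta\,(\partial_j\sigma_2\,\partial_i\sigma_3-\partial_i\sigma_2\,\partial_j\sigma_3).
\]
So the gradients of $\sigma_2$ and $\sigma_3$ are linearly dependent at each point of $O$. By \eqref{eq_sigma}, the numbers $s_1,\dots,s_n$ are then roots of a nonzero polynomial of degree at most two. But $O$ contains points with three distinct coordinates, a contradiction. \qed

\begin{thebibliography}{99}\small

\bibitem{AA} Alberti, G. and L. Ambrosio (1999). A geometrical approach to monotone functions in $\R^n$. \emph{Mathematische Zeitschrift} 230, 259--316.

\bibitem{Ar} Arrow, K. J. (1959). Rational choice functions and orderings. \emph{Economica} 26, 121--127.

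\bibitem{Bo} Bossert, W. (1994). Rational choice and two-person bargaining solutions. \emph{Journal of Mathematical Economics} 23, 549--563.

\bibitem{BNS} Burbanks, A. D., R. D. Nussbaum, and C. T. Sparrow (2003). Extension of order-preserving maps on a cone. \emph{Proceedings of the Royal Society of Edinburgh A} 133, 35--59.

\bibitem{Ch} Chandrasekher, M., M. Frick, R. Iijima, and Y. Le Yaouanq (2022). Dual-self representations of ambiguity preferences. \emph{Econometrica} 90, 1029--1061.

\bibitem{Du} Dubra, J. (2001). An asymmetric Kalai-Smorodinsky solution. \emph{Economics Letters} 73, 131--136.

\bibitem{Ga} Gale, D. (1960). A note on revealed preference. \emph{Economica} 27, 348--354.

\bibitem{KS} Kalai, E. and M. Smorodinsky (1975). Other solutions to Nash's bargaining problem. \emph{Econometrica} 43, 513--518.

\bibitem{KMS} Kihlstrom, R., A. Mas-Colell, and H. Sonnenschein (1976). The demand theory of the weak axiom of revealed preference. \emph{Econometrica} 44, 971--978.

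\bibitem{Ma} Mariotti, M. (2000). Collective choice functions on non-convex problems. \emph{Economic Theory} 16, 457--463.

\bibitem{Mi} Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. \emph{Journal of Functional Analysis} 22, 130--185.

\bibitem{Na} Nakamura, K. (2025a). Weak independence of irrelevant alternatives and generalized Nash bargaining solutions. arXiv preprint.

\bibitem{Nb} Nakamura, K. (2025b). Social choice rules with responsibility for individual skills. Working paper.

\bibitem{Nash} Nash, J. F. (1950). The bargaining problem. \emph{Econometrica} 18, 155--162.

\bibitem{OZ} Ok, E. A. and L. Zhou (1999). Revealed group preferences on non-convex choice problems. \emph{Economic Theory} 13, 671--687.

\bibitem{Pe} Peitler, P. (2026). Rational bargaining: Characterization and implementation. arXiv:2609.19932.

\bibitem{PV} Peters, H. and D. Vermeulen (2012). WPO, COV and IIA bargaining solutions for non-convex bargaining problems. \emph{International Journal of Game Theory} 41, 851--884.

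\bibitem{PW} Peters, H. and P. Wakker (1991). Independence of irrelevant alternatives and revealed group preferences. \emph{Econometrica} 59, 1787--1801.

\bibitem{Ra} Rachmilevitch, S. (2014). Efficiency-free characterizations of the Kalai-Smorodinsky bargaining solution. \emph{Operations Research Letters} 42, 246--249.

\bibitem{Rose} Rose, H. (1958). Consistency of preference: The two-commodity case. \emph{Review of Economic Studies} 25, 124--125.

\bibitem{Roth} Roth, A. E. (1977). Individual rationality and Nash's solution to the bargaining problem. \emph{Mathematics of Operations Research} 2, 64--65.

\bibitem{Ru} Rubinov, A. (2000). \emph{Abstract Convexity and Global Optimization}. Kluwer.

\bibitem{SY} Saks, M. and L. Yu (2005). Weak monotonicity suffices for truthfulness on convex domains. \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}, 286--293.

\bibitem{Va} Varian, H. R. (1983). Non-parametric tests of consumer behaviour. \emph{Review of Economic Studies} 50, 99--110.

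\bibitem{XY6} Xu, Y. and N. Yoshihara (2006). Alternative characterizations of three bargaining solutions for nonconvex problems. \emph{Games and Economic Behavior} 57, 86--92.

\bibitem{XY13} Xu, Y. and N. Yoshihara (2013). Rationality and solutions to nonconvex bargaining problems: Rationalizability and Nash solutions. \emph{Mathematical Social Sciences} 66, 66--70.

\end{thebibliography}

\end{document}
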